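# A Growth Threshold for Scale Parameterizations in Constant-Step Black Box Variational Inference on Gaussian Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothness and gradient variance bounds for the exponential scale parameterization hold while the scales stay below a cap. We ask how fast a parameterization $\sigma=\psi(\omega)$ may grow when no cap is enforced. We study mean-field Gaussian variational inference on Gaussian targets, optimized by plain single-sample SGD with a constant step size below the inverse smoothness constant. Among convex parameterizations with an exponential left tail and $\psi'(\omega)\sim c\exp(s(\log\omega)^\beta)$, there is a threshold at $\beta=1/2$. Below it, the iterates have a stationary distribution for every Gaussian target and all sufficiently small step sizes. This covers softplus and also parameterizations that are not Lipschitz. Above it, and for the exponential, a single non-zero off-diagonal precision entry rules out a stationary distribution, however small the step size. For the exponential, if the target has five independent blocks that are each correlated, the KL divergence tends to infinity almost surely. The case $\beta=1/2$ is left open.

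## 1 INTRODUCTION

Black box variational inference (BBVI) fits a variational posterior by stochastic gradient descent (SGD). Its scales are commonly kept positive by writing $\sigma=\psi(\omega)$, where $\psi$ is the exponential or the softplus function.

Hotti et al. (2024) analyzed these choices under a cap $\sigma_j\le K$. Their gradient variance bounds contain the factor $\psi'(\psi^{-1}(K))^2$, which is $K^2$ for the exponential and $(1-e^{-K})^2$ for softplus. The factors agree to leading order for small $K$, and the two parameterizations behave alike in their experiments. For large $K$, only the softplus factor stays bounded.

SGD does not enforce the cap. One might hope that a small step size makes it unnecessary, since large scales are then rare. The least that one would want from such an improvement is a stationary distribution for the iterates. Iterate averaging and several stopping rules for BBVI presuppose one (Dhaka et al., 2020; Welandawe et al., 2024).

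We show that the variance factor may be unbounded, but only barely: the transition occurs when its logarithm is of order $\sqrt{\log K}$. For mean-field Gaussian BBVI on Gaussian targets, with plain constant-step SGD and the parameterizations of Section 3, we prove the following.

- Growth order $\beta<1/2$ gives a stationary distribution at small step sizes, in every dimension.
- Growth order $\beta>1/2$ gives none on any correlated target. This includes every power $\omega^p$ with $p>1$.
- The exponential has a stationary distribution if and only if the precision matrix is diagonal.
- With enough independent correlated blocks, the exponential and the powers $p>1$ diverge almost surely, even when initialized at the optimum.

## 2 RELATED WORK

Domke (2019, 2020) established variance and smoothness bounds for linear scales. Convergence guarantees for projected or proximal SGD followed (Domke et al., 2023; Kim et al., 2023a, 2025; Labarrière et al., 2026; Vaidyan et al., 2026). Kim et al. (2023a,b) also treat Lipschitz non-linear parameterizations, and Hotti et al. (2024) treat the exponential under a cap. Dehaene and Brossard (2021) found empirically that making the right tail of the exponential linear stabilizes variational autoencoders. We know of no earlier result locating the permissible growth.

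Stationary distributions of SGD are known under strong convexity (Dieuleveut et al., 2020), and under dissipativity with linearly growing gradients (Yu et al., 2021). Neither condition holds here, because the objective is asymptotically linear as $\omega_i\to-\infty$.

The closest negative results concern Euler schemes with superlinear drift (Roberts and Tweedie, 1996; Hutzenthaler et al., 2011), where each overshoot causes a larger one. Here a coordinate that overshoots lands where its gradient is bounded, and returns slowly. This difference moves the threshold strictly above linear growth.

Our proofs use several classical devices: state-dependent drift and control arguments (Meyn and Tweedie, 1994, 2009), splitting (Nummelin, 1978), and extraction of a Bernoulli component (McDonald, 1979). Identity (3) is a relative of the balance laws for homogeneous models (Du et al., 2018). The sign argument in Lemma B.2 adapts the uniqueness proof for positive definite complementarity problems (Cottle et al., 1992).

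## 3 BACKGROUND

**Notation** Scalar functions act on vectors coordinatewise, and $\circ$ is the coordinatewise product. We write $y_+=\max(y,0)$ and $\|z\|_H^2=z^THz$. A prime on a state variable denotes its value after one step.

**Variational inference** The target is Gaussian with precision $H$, where $\lambda I\preceq H\preceq MI$ and $\lambda>0$. After a translation, its mean is zero. The variational posterior is $\mathcal N(\mu,\operatorname{diag}(\sigma^2))$, with $\sigma=\psi(\omega)$ and $\theta=(\mu,\omega)\in\mathbb R^{2d}$. Its divergence from the target is
$$\mathrm{KL}(\theta)=\tfrac12\mu^TH\mu+\sum_i\left(\tfrac12H_{ii}\sigma_i^2-\log\sigma_i\right)+\text{const}.$$

**Black box variational inference** We use the reparameterization gradient with the entropy in closed form. Each step draws a fresh $\epsilon\sim\mathcal N(0,I)$ and sets $x=\sigma\circ\epsilon$ and $z=\mu+x$. With $b=\psi'/\psi$, the update is
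$$\mu'=\mu-\gamma Hz,\qquad \omega_i'=\omega_i+\gamma b(\omega_i)\big(1-x_i(Hz)_i\big).\tag{1}$$
Throughout, $\gamma$ is constant and $0<\gamma<1/M$.

**Scale parameterizations** We consider positive convex $\psi\in C^2(\mathbb R)$ with $\psi'>0$ and $b(\omega)\to1$ as $\omega\to-\infty$. Such a function has *order* $\beta\in[0,1]$ if, for some $c,s>0$,
$$\psi'(\omega)\sim c\exp\big(s(\log\omega)^\beta\big)\qquad(\omega\to\infty).$$
Its *index* is $p=1$ if $\beta<1$, and $p=1+s$ if $\beta=1$.

Softplus has order $0$. For $p>1$, the function $\operatorname{softplus}(\omega/p)^p$ has order $1$ and index $p$. Every order can be obtained by modifying softplus only beyond an arbitrarily large point. The exponential has no order in this sense and is treated separately.

### 3.1 Stability Properties

Let $\tau_T$ be uniform on $\{0,\dots,T-1\}$ and independent of the iterates. We call (1) *stable* if the laws of $\theta_{\tau_T}$, $T\ge1$, are tight from every initial state. Stability implies that a stationary distribution exists (Theorem A.1).

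For a compact set $\mathcal K$, define
$$V_{\mathcal K}(T)=\sup_{\theta_0}\sum_{0\le t<T}\mathbb P(\theta_t\in\mathcal K).$$
Sublevel sets of $\mathrm{KL}$ are compact. Hence $V_{\mathcal K}$ bounds the expected number of iterates that meet any fixed accuracy requirement.

## 4 THEORETICAL RESULTS

### 4.1 Below the Threshold

**Theorem 4.1.** *Let $\psi$ have order $\beta<1/2$. For every $H$ there is $\gamma_0>0$, depending on $H$ and $\psi$, such that (1) is stable for all $\gamma\le\gamma_0$.*

*Proof.* Appendices B.1 and B.2. □

If $\beta>0$, the effective step size $\gamma\psi'(\omega)^2$ is unbounded for every $\gamma$. A large scale therefore usually overshoots and collapses. The proof shows that a potential contracts in expectation on the steps without a collapse, and that at most $d$ collapses fit into a short time window.

### 4.2 Above the Threshold

**Theorem 4.2.** *Let $\psi$ have order $\beta>1/2$ or be the exponential. Let $H$ be non-diagonal and $0<\gamma<1/M$. Then $V_{\mathcal K}(T)=o(T)$ for every compact $\mathcal K$, and (1) has no stationary distribution. Moreover:*

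*(1) if $\beta=1$, then $V_{\mathcal K}(T)\le T^{1/(2p-1)+o(1)}$;*

*(2) if $\psi=\exp$, then $V_{\mathcal K}(T)\le T^{o(1)}$.*

*Proof.* Appendix B.4. □

Informally, two correlated coordinates can take turns raising each other. Reaching height $W$ takes $O((\log W)^{1-\beta})$ turns when $\beta<1$. Its probability is about $1/W$, times a constant factor per turn. The ensuing collapse lasts about $W\psi'(W)^2$ steps. The gain $\psi'(W)^2$ outweighs the accumulated constant factors when $\beta>1-\beta$.

For the exponential, the condition on $H$ is exact.

**Proposition 4.3.** *If $\psi=\exp$ and $H$ is diagonal, then (1) is stable for every $0<\gamma<1/M$.*

*Proof.* Appendix B.1. □

### 4.3 Almost Sure Divergence

Theorem 4.2 leaves room for infinitely many good iterates. With several correlated blocks, even this fails.

**Theorem 4.4.** *Let $H$ be block diagonal with $B$ non-diagonal blocks, and let $0<\gamma<1/M$. Suppose that either (1) $\psi=\exp$ and $B\ge5$, or (2) $\psi$ has order $1$ and $B>4+1/(p-1)$. Then $\mathrm{KL}(\theta_t)\to\infty$ almost surely, from every initial state.*

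*Proof.* Appendix B.5. □

## 5 EXAMPLES

**Gaussian mean** The synthetic model of Hotti et al. (2024) has a diagonal posterior precision. By Proposition 4.3, the instability of the exponential cannot appear in that model.

**Linear regression** With a standard normal prior and noise variance $\rho^2$, the precision is $I+X^TX/\rho^2$. If two columns of $X$ are not orthogonal, the exponential has no stationary distribution under (1).

**Several responses** Fit five conditionally independent responses on that design, with independent priors. The precision has five non-diagonal blocks, so the exponential diverges almost surely. Two features suffice, giving $d=10$. Softplus is stable on the same posterior at small step sizes.

## 6 LIMITATIONS

We treat Gaussian targets, the mean-field Gaussian family, and single-sample SGD. We do not cover decreasing step sizes or Adam, which Hotti et al. use for their real datasets. The results are asymptotic, and the first collapse may take very long when $\gamma$ is small. We do not settle $\beta=1/2$, almost sure divergence for a single dense block, or the smallest number of blocks needed.

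## 7 CONCLUSION

Parameterizations that coincide on an arbitrarily large range of scales can lie on opposite sides of the threshold. Bounds proved under a cap therefore cannot by themselves certify the long-run behavior of uncapped SGD. In our setting, Lipschitz growth can be relaxed up to order $1/2$, and no further.

## References

R. Cottle, J.-S. Pang, and R. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.

D. Dehaene and R. Brossard. Re-parameterizing VAEs for stability. arXiv:2106.13739, 2021.

A. Dhaka, A. Catalina, M. Andersen, M. Magnusson, J. Huggins, and A. Vehtari. Robust, accurate stochastic optimization for variational inference. *NeurIPS*, 2020.

A. Dieuleveut, A. Durmus, and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*, 2020.

J. Domke. Provable gradient variance guarantees for black-box variational inference. *NeurIPS*, 2019.

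J. Domke. Provable smoothness guarantees for black-box variational inference. *ICML*, 2020.

J. Domke, G. Garrigos, and R. Gower. Provable convergence guarantees for black-box variational inference. *NeurIPS*, 2023.

S. Du, W. Hu, and J. Lee. Algorithmic regularization in learning deep homogeneous models. *NeurIPS*, 2018.

A. Hotti, L. Van der Goten, and J. Lagergren. Benefits of non-linear scale parameterizations in black box variational inference through smoothness results and gradient variance bounds. *AISTATS*, 2024.

M. Hutzenthaler, A. Jentzen, and P. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. *Proc. R. Soc. A*, 2011.

K. Kim, J. Oh, K. Wu, Y.-A. Ma, and J. Gardner. On the convergence of black-box variational inference. *NeurIPS*, 2023a.

K. Kim, K. Wu, J. Oh, and J. Gardner. Practical and matching gradient variance bounds for black-box variational Bayesian inference. *ICML*, 2023b.

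K. Kim, Y.-A. Ma, T. Campbell, and J. Gardner. Nearly dimension-independent convergence of mean-field black-box variational inference. *NeurIPS*, 2025.

H. Labarrière, C. Molinari, S. Villa, and L. Rosasco. SGD for variational inference: Tackling unbounded variance via preconditioning and dynamic batching. arXiv:2605.07531, 2026.

D. McDonald. On local limit theorems for integer-valued random variables. *Theory Probab. Appl.*, 1979.

S. Meyn and R. Tweedie. State-dependent criteria for convergence of Markov chains. *Ann. Appl. Probab.*, 1994.

S. Meyn and R. Tweedie. *Markov Chains and Stochastic Stability*, 2nd edition. Cambridge, 2009.

E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. verw. Gebiete*, 1978.

G. Roberts and R. Tweedie. Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli*, 1996.

K. Vaidyan, A. Alacaoglu, and M. Friedlander. Last-iterate convergence of stochastic gradient methods for unbounded problems. arXiv:2611.07334, 2026.

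M. Welandawe, M. Andersen, A. Vehtari, and J. Huggins. A framework for improving the reliability of black-box variational inference. *JMLR*, 2024.

L. Yu, K. Balasubramanian, S. Volgushev, and M. Erdogdu. An analysis of constant step size SGD in the non-convex regime. *NeurIPS*, 2021.

## A EXTERNAL RESULTS

**Theorem A.1** (Krylov–Bogolyubov; Meyn and Tweedie, 2009, Chapter 12). *A weak Feller chain on $\mathbb R^n$ whose time-averaged laws from some initial state are tight has a stationary probability distribution.*

The chain (1) is weak Feller because its update is continuous in $\theta$.

**Lemma A.2** (Abel–Dini). *If $u_t\ge0$, $A_t=\sum_{j\le t}u_j$ and $q>1$, then $\sum_{t:A_t>0}u_tA_t^{-q}<\infty$.*

## B PROOFS

Unless stated otherwise, positive constants $c,C$ may depend on $H,\psi,\gamma$ and the compact set under discussion. The symbol $\asymp$ denotes equality up to such constants.

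If $\psi$ has an order, l'Hôpital's rule gives $\omega b(\omega)\to p$ as $\omega\to\infty$. Thus, for all parameterizations considered, $\bar b=\sup b<\infty$ and $b(\omega)\ge c/(1+\omega_+)$. For sufficiently negative $\omega$,
$$\tfrac12\le b(\omega)\le2,\qquad \psi'(\omega)\le Ce^{\omega/2}.\tag{2}$$
Expanding $\|\mu'\|^2$ and using $\gamma M<1$ gives
$$\gamma x^THz-\tfrac12\big(\|\mu'\|^2-\|\mu\|^2\big)=\gamma\|z\|_H^2-\tfrac{\gamma^2}2\|Hz\|^2\ge\tfrac{\gamma\lambda}2\|z\|^2.\tag{3}$$

### B.1 A Criterion for Stability

**Lemma B.1.** *Let $Q(\theta)=(1+\max_i\psi'(\omega_i))(1+\|\mu\|+\|\sigma\|)$. If the variables $Q(\theta_{\tau_T})$ are uniformly integrable, then the laws of $\theta_{\tau_T}$ are tight.*

*Proof.* Only the lower tails of the $\omega_i$ need control. Put $\Xi=Q(\theta)(1+\|\epsilon\|)^2$. The variables $\Xi_{\tau_T}$ are uniformly integrable, since the fresh noise is independent of the state. The random part of $\omega_i'-\omega_i$ has absolute value at most $\min(1,\psi'(\omega_i))\Xi$.

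Let $Y=(-\omega_i-D)_+$, with $D$ large enough that $Y_0=0$ and (2) applies below $-D/2$. Separating the cases $\omega_i\ge-D/2$ and $\omega_i<-D/2$ gives
$$Y'-Y\le(\Xi-D/2)_++Ce^{-D/4}\Xi-\tfrac\gamma2\mathbf 1\{\omega_i<-D-2\gamma\}.$$
Taking expectations and averaging over time,
$$\tfrac\gamma2\mathbb P(\omega_{\tau_T,i}<-D-2\gamma)\le\mathbb E(\Xi_{\tau_T}-D/2)_++Ce^{-D/4}\,\mathbb E\,\Xi_{\tau_T}.$$
The right side tends to zero as $D\to\infty$, uniformly in $T$. □

**Proof of Proposition 4.3.** The coordinates evolve independently, so take $d=1$. Put $L=\omega+\mu^2/2$. By (3), $L'-L\le\gamma-\gamma\lambda z^2/2$.

If $L\to\infty$, then $\sigma+|\mu|\to\infty$, and so $\mathbb Ee^{-3\gamma\lambda z^2/2}\to0$. Hence $\mathbb Ee^{3L'}\le\frac12e^{3L}+C$, and $\sigma_t$ is bounded in $L^3$. So is $\mu_t$, because $\mu'=(1-\gamma H)\mu-\gamma Hx$. Thus $Q(\theta_t)$ is bounded in $L^{3/2}$, and Lemma B.1 applies. □

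**Proof of Theorem 4.1 for $\beta=0$.** Here $\psi'$ is bounded. Let $U=\|\mu\|^2+\|\omega_+\|^2$. We use
$$(y+h)_+^2\le y_+^2+2y_+h+h^2,\qquad \mathbb E[\epsilon_i(Hz)_i]=H_{ii}\sigma_i,\qquad \psi(y)\psi'(y)\ge cy_+.$$
With constants independent of $\gamma$, these give
$$\mathbb EU'\le U-c\gamma U+C\gamma\sqrt U+C\gamma^2(1+U).$$
For small $\gamma$, it follows that $\sup_t\mathbb EU_t<\infty$. Since $Q^2\le C(1+U)$, Lemma B.1 applies. □

### B.2 Proof of Theorem 4.1 for $0<\beta<1/2$

Write $g=\psi'$, so that $\psi(y)\sim yg(y)$. For $t,y\ge1$ we have $g(ty)\le Ctg(y)$. Since $2\beta<1$, we also have
$$g(ty)\sim g(y)\quad\text{as }y\to\infty,\text{ uniformly for }|\log t|\le C(\log y)^\beta.\tag{4}$$
For a constant $A$ chosen below, define the potential
$$P(\theta)=1+\max_i\frac{(\omega_i)_+}{\sqrt{H_{ii}}}+A\gamma\,\psi(\|\mu\|).$$
We call its last two summands the scale term and the location term. Since $\|z\|\le CPg(P)(1+\|\epsilon\|)$,
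$$P'\le CPg(P)^2(1+\|\epsilon\|)^2.\tag{5}$$

Given a large $N$, put $D=\log^2N$ and $I=\{i:\omega_i\ge D\}$. A step is *quiet* if $\|\epsilon\|\le\log N$ and $\omega_i'>-D$ for all $i\in I$.

**Lemma B.2.** *There is $A$, depending only on $H$, with the following property. For each sufficiently small $\gamma$ there is $\varrho\in(0,1)$ such that, for large $N$ and $\sqrt N\le P(\theta)\le N^2$,*
$$\mathbb E[P';\text{quiet}]\le\varrho P.$$

*Proof.* Take $\gamma\le1$. All $o(\cdot)$ terms are uniform in $\theta$ as $N\to\infty$ with $\gamma$ fixed. Put $a=\max_i(\omega_i)_+$ and $m=\|\mu\|$. Then $\max(a,m)\ge N^{1/3}$.

Let $x_I$ be $x$ with the coordinates outside $I$ set to zero, and let $v=z-x_I$. On a quiet step, $\|v\|\le m+\log^4N$ and
$$x_i(Hz)_i\le1+\frac{\omega_i+D}{\gamma b(\omega_i)}\le\frac{3\omega_i^2}{\gamma}\qquad(i\in I).\tag{6}$$
Therefore $\|z\|_H^2\le3da^2/\gamma+\|v\|_H\|z\|_H$. For some $C_0$ depending only on $H$, this yields
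$$\max(\|z\|_H,\|z\|,\|x\|)\le C_0(m+a/\sqrt\gamma).\tag{7}$$
Set $A=20\sqrt d\,C_0$. Since $|(Hz)_j|\le\sqrt{H_{jj}}\|z\|_H$, every coordinate satisfies
$$(\omega_j')_+/\sqrt{H_{jj}}\le C(1+a)+\gamma g(\omega_j)|\epsilon_j|\,\|z\|_H.\tag{8}$$

*Uniqueness of quiet signs.* For $J\subseteq I$, call $\epsilon$ *generic on $J$* if $|\epsilon_j|>g(D)^{-1/2}$ for all $j\in J$. This has probability $1-o(1)$, and it implies $\omega_j=o(|x_j|)$ for $j\in J$.

Fix generic magnitudes on $J$ and all the noise outside $J$. Then at most one sign pattern on $J$ is quiet. Indeed, suppose two quiet patterns give $z,\tilde z$ and differ on $S\ne\emptyset$. Then (6) gives
$$4\lambda\|x_S\|^2\le\|z-\tilde z\|_H^2=2\sum_{j\in S}\big[x_j(Hz)_j+\tilde x_j(H\tilde z)_j\big]=o(\|x_S\|^2),$$
which is impossible.

*Case 1: $a\le\sqrt\gamma\,m$.* Here $P\sim A\gamma\psi(m)$. By (7) and (8), the new scale term contributes at most
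$$o(P)+2\sqrt d\,C_0\gamma\,m\,g(a)\le(0.1+o(1))P.$$

If $I=\emptyset$, this contribution is $o(P)$, because $g(a)\le g(D)=o(g(m))$. Also $\|\mu'\|\le(1-\gamma\lambda+o(1))m$. The total is at most $(1-\gamma\lambda+o(1))P$.

If $I\ne\emptyset$, sign uniqueness gives $\mathbb P(\text{quiet})\le\frac12+o(1)$. For small $\gamma$, (7) gives $\|\mu'\|\le1.2m$. The total is at most $(0.7+o(1))P$.

*Case 2: $\sqrt\gamma\,m<a\le m\sqrt{g(a)}$.* Choose $i$ with $\omega_i=a$. By (7) and (8), a quiet step has $|\epsilon_i|\le C/g(a)$ and $P'\le Cag(a)(1+\|\epsilon\|)$. Hence $\mathbb E[P';\text{quiet}]\le Ca$. This is $o(P)$, since (4) gives $\psi(m)\ge(1-o(1))a\sqrt{g(a)}$.

*Case 3: the remaining states.* Now $m=o(a)$. Choose $i$ with $\omega_i=a$. A quiet step has
$$|\epsilon_i|\le\frac{3C_0}{\sqrt\gamma\,g(a)},\qquad\|\mu'\|\le3MC_0\sqrt\gamma\,a.\tag{9}$$
The location term therefore contributes at most $12AMC_0^2\gamma a$. For small $\gamma$, this is at most $0.1P$.

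Put $J=I\setminus\{i\}$ and $k=|J|$. By (7) and (9), each of the following contributes $o(a)$ to the expected maximum in (8):

- the term $C(1+a)$;
- the coordinate $i$;
- the coordinates outside $I$, since $g(D)=o(g(a))$;
- the event that $\epsilon$ is not generic on $J$.

If $k=0$ we are done. Otherwise it remains to bound
$$\gamma g(a)\,\mathbb E\big[\|\epsilon_J\|\,\|z\|_H;\ \text{quiet and generic on }J\big].\tag{10}$$

Let $R=a/\sqrt\gamma$ and $y=z-x_ie_i$. On the event in (10), $\omega_j=o(a)$ for $j\in J$. Thus (6) gives, for a deterministic $\eta=o(1)$,
$$x_i(Hz)_i\le(1+\eta)R^2,\qquad y^THz\le\eta R^2.$$
In particular, $\|z\|_H\le(1+o(1))R$. Define
$$\xi=\sqrt{H_{ii}}\,x_i/R,\qquad\zeta=-(Hy)_i/(\sqrt{H_{ii}}R).$$
The variable $\zeta$ does not depend on $\epsilon_i$. We have $x_i(Hz)_i=R^2\xi(\xi-\zeta)$ and $\|z\|_H^2\ge R^2(\xi-\zeta)^2$. Hence
$$(\xi-\zeta)^2-\eta\le\xi(\xi-\zeta)\le1+\eta,$$
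and consequently $-2\eta\le\xi^2-\zeta^2\le2+2\eta$.

Condition on generic magnitudes on $J$ and on the noise outside $I$. For each of the $2^k$ sign patterns, the quiet values of $\xi^2$ lie in an interval of length $2+4\eta$. A set of reals whose squares form a set of measure $\ell$ has measure at most $2\sqrt\ell$. The union of the quiet sets of $\xi$ therefore has measure at most $2\sqrt{2^k(2+4\eta)}$.

These sets are disjoint by sign uniqueness, and each pattern has probability $2^{-k}$. Bounding the Gaussian density of $\xi$ by its maximum, the conditional probability of a quiet step is at most
$$2^{-k}\cdot2\sqrt{2^k(2+4\eta)}\cdot\frac{R}{\sqrt{2\pi H_{ii}}\,\psi(a)}.$$
Now use $\mathbb E\|\epsilon_J\|\le\sqrt k$, $k2^{-k}\le\frac12$ and $\gamma R^2g(a)/\psi(a)\sim a$. They bound (10) by
$$\big(\sqrt{2/\pi}+o(1)\big)\,a/\sqrt{H_{ii}}\le(0.8+o(1))P.$$
The lemma follows with $\varrho=\max(0.95,\,1-\gamma\lambda/2)$. □

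**Completion of the proof.** Start with $P_0=N$ large, and run $n=\lceil\sqrt{\log N}\rceil$ steps. Since $\beta<1/2$, we have $\bar g:=g(N^2)=e^{o(n)}$. Let $E$ be the event that $\|\epsilon_t\|\le\log N$ for all $t<n$.

On $E$, induction in (5) shows that $P$ grows by a factor at most $e^{o(n)}$ per step and stays below $N^2$. If it ever falls below $\sqrt N$, it stays below $N^{2/3}$ for the rest of the block.

By (2), a coordinate below $-D/2$ rises by at most $2\gamma+1$ per step on $E$. A coordinate that falls to $-D$ therefore stays below $-D/2$ for the rest of the block. Hence at most $d$ steps are not quiet.

Sum over the positions of these steps. Apply (5) to them and Lemma B.2 to the others. For $t\le n$, this gives
$$\mathbb E[P_t;E]\le N^{2/3}+(n+1)^d(C\bar g^2)^d\varrho^{\,t-d}N.\tag{11}$$

To handle $E^c$, note that $g(P)^2\le Ce^{2\sqrt{\log P}}\le Ce^nP^{1/n}$. Iterating (5) gives $P_t\le N^C\prod_{u<n}(1+\|\epsilon_u\|)^6$, so $\mathbb EP_t^4\le N^C$. The probability of $E^c$ decays faster than any power of $N$. By Cauchy–Schwarz, $\sum_{t\le n}\mathbb E[P_t^2;E^c]=o(1)$.

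Choose $\beta'\in(\beta,1/2)$ and put $U=P\exp((\log P)^{\beta'})$. By (11), for large $N$,
$$\mathbb EU_n\le N,\qquad\mathbb E\sum_{t<n}P_tg(P_t)^3\le N\exp\big(C(\log N)^\beta\big).$$
Consequently,
$$\mathbb E\Big[U_n+\sum_{t<n}P_tg(P_t)^3\Big]\le U_0+C.$$
For bounded $P_0$, the same inequality holds with block length $n=1$, by (5).

Summing over $T$ consecutive blocks gives $\sum_{t<T}\mathbb E[P_tg(P_t)^3]\le U_0+CT$. Since $Q\le CPg(P)^2$ and $g\to\infty$, Lemma B.1 applies. □

### B.3 Reachability

**Lemma B.3.** *Let $\mathcal K$ be compact.*

*(1) If an open set $O$ contains a point $(0,\omega^\circ)$, then $\inf_{\theta_0\in\mathcal K}\mathbb P(\theta_n\in O)>0$ for every sufficiently large $n$.*

*(2) There is a probability measure $\nu$ such that, for every sufficiently large $n$, some $\delta_n>0$ satisfies $\mathbb P(\theta_n\in\cdot)\ge\delta_n\nu$ for all $\theta_0\in\mathcal K$.*

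*Proof.* Since $\sigma>0$, we may treat each $x_t$ as a free control. If $x_i=0$, then $\omega_i'=\Phi(\omega_i)$, where $\Phi(w)=w+\gamma b(w)$. The map $\Phi$ is onto, and its backward orbits decrease to $-\infty$ at bounded speed.

(1) At step $i\le d$, take $x=h_ie_i$ with $h_i\ge0$. The new $\omega_i$ is a concave quadratic in $h_i$, so it can take any value below $\Phi(\omega_i)$. For large $n$, choose it to be an $(n-i)$-fold preimage of $\omega_i^\circ$ under $\Phi$. Take $x=0$ after step $d$. Then $\omega_n=\omega^\circ$.

Before its turn, each coordinate stays in a fixed compact set. Hence $h_i=O(\sqrt n)$ by induction, and $\|\mu_n\|\le C\sqrt n(1-\gamma\lambda)^{n-d}$. Thus $\theta_n\in O$ for large $n$, uniformly on $\mathcal K$.

By continuity, $\mathbb P(\theta_n\in O)$ is positive. It is lower semicontinuous in $\theta_0$, so its infimum on $\mathcal K$ is positive.

(2) The matrix $F=H(I-\gamma H)^{-1}$ is positive definite. A maximizer $u\in\{\pm1\}^d$ of $u^TFu$ satisfies $u_i(Fu)_i\ge F_{ii}>0$.

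From $(0,\omega^\circ)$, use the controls $x_0=-(I-\gamma H)^{-1}u$, $x_1=u$ and $x_2=0$. Then $Hz_1=Fu$ and $\mu_2=z_2=0$. Each $\omega_{2,i}$ is a continuous function of $\omega^\circ_i$ with bounded displacement. We can therefore choose $\omega^\circ$ so that every $\Phi'(\omega_{2,i})$ is non-zero.

At these controls, $\partial\omega_3/\partial x_2=0$, $\partial\mu_3/\partial x_2=-\gamma H$, and
$$\frac{\partial\omega_3}{\partial x_1}=-\gamma\operatorname{diag}\big(\Phi'(\omega_2)\circ b(\omega_1)\circ u\big)\big(\operatorname{diag}(u\circ Fu)+H\big).$$
So the map $(x_1,x_2)\mapsto\theta_3$ has an invertible Jacobian.

The controls have a positive joint density that is continuous in them and in $\theta_0$. Apply the inverse function theorem with parameters $(\theta_0,x_0)$. It shows that the law of $\theta_3$ dominates a fixed multiple of the uniform law $\nu$ on a ball, for all $\theta_0$ near $(0,\omega^\circ)$. Combine this with (1). □

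### B.4 Proof of Theorem 4.2

Call a state *$D$-collapsed* if $\min_i\omega_i\le-D$ and $\|\mu\|\le D$. A huge gradient could revive the collapsed coordinate. The next lemma shows that, for typical noise, producing such a gradient causes a still deeper collapse.

**Lemma B.4.** *Let $\psi$ have positive order or be the exponential. For large $D$, start from a $D$-collapsed state. With probability at least $1/2$, we have $\min_i\omega_{n,i}\le-D/2$ for all $n\le D/(4\gamma+2)$.*

*Proof.* With probability at least $1/2$, all noise coordinates in this period have magnitude in $[D^{-2},D]$. Work on this event and fix $n\ge1$. Put $Z=\max_{t<n}\|z_t\|$ and $D'=\max(D,10\log Z)$.

Before time $n$, a coordinate below $-D'/2$ rises by at most $2\gamma+Ce^{-D'/4}DZ\le2\gamma+1$ per step. It therefore suffices to find a coordinate at or below $-D'$ at some time $t\le n$. If $Z\le e^{D/10}$, the initial state provides one.

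Otherwise $n\le D\le10\log Z$. Summing (3) gives
$$\sum_{t<n}x_t^THz_t\ge\lambda Z^2/2-D^2/(2\gamma).$$
Hence some $t<n$ and some $i$ satisfy $x_{t,i}(Hz_t)_i\ge Z^2/\log^2Z$.

We also have $\|x_t\|\le D+(n+1)Z$, so $\sigma_{t,i}\le D^2\|x_t\|\le Z\log^4Z$. Since $\psi(w)/w$ exceeds every power of $\log w$ for large $w$, this gives $\omega_{t,i}\le Z/\log^3Z$. Thus $b(\omega_{t,i})\ge c\log^3Z/Z$, and (1) gives $\omega_{t+1,i}\le-Z\le-D'$. □

Suppose that every state in $\mathcal K$ leads to a $D$-collapsed state in $\ell$ steps with probability at least $q$. Start trials at successive visits to $\mathcal K$ that are at least $\ell$ steps apart. Each trial accounts for at most $\ell$ visits. For large $D$, Lemma B.4 shows that each is the last one before time $D/(4\gamma+2)$ with conditional probability at least $q/2$. Therefore
$$V_{\mathcal K}\big(D/(4\gamma+2)\big)\le2\ell/q.\tag{12}$$
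Relabel the coordinates so that $H_{12}\ne0$.

**The exponential.** Fix $S>1$. By Lemma B.3, in a fixed number of steps and with probability bounded below, we reach a state with
$$\|\mu\|<1,\qquad\sigma_1,\sigma_2\in(S,2S),\qquad\sigma_l<1\quad(l\ge3).$$
For large $y$, require the next sample to satisfy
$$|x_2-y|\le1,\qquad\Big|x_1+\frac{H_{12}}{2H_{11}}y\Big|\le1,\qquad|x_l|\le1\quad(l\ge3).$$
This has probability at least $c_Se^{-Cy^2/S^2}$, with $C$ independent of $S$. It gives $\omega_1'=\kappa y^2+O(y)$, where $\kappa=\gamma H_{12}^2/(4H_{11})$. Because $x_2(Hz)_2>0$, all other $\omega_l'$ are at most $O(y)$. Also $\|\mu'\|=O(y)$.

In the following step, require $\epsilon_1\in[1,2]$ and $|\epsilon_l|\le1$ for $l\ne1$. Then $x_1=e^{\kappa y^2+O(y)}$ dominates $z$, and the resulting state is $D$-collapsed for $D=e^{3\kappa y^2/2}$. By (12), $V_{\mathcal K}(T)\le C_ST^{C/S^2}$. Since $S$ is arbitrary, this proves part (2).

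**Order $\beta>1/2$: the levels.** Put $G(w)=\psi(w)/w$, and fix $\delta\in(0,1/4)$. Convexity and $\psi'\to\infty$ imply $w\psi'(w)-\psi(w)\to\infty$, so $G$ is eventually increasing. Since $wb(w)\to p$, for large $w$ and all $t\ge1$,
$$t^{p-1-\delta}\le G(tw)/G(w)\le t^{p-1+\delta}.\tag{13}$$

Choose a large constant $\Lambda$, and then a sufficiently large $f_1$. Define
$$a_k=\psi(f_k),\qquad r_k=G(f_k),\qquad f_{k+1}=\psi^{-1}(a_kr_k).$$
These sequences increase, $a_{k+1}=a_kr_k$, and $f_{k+1}=a_kr_k/r_{k+1}\le a_k$.

A state is *at level $k$* if, for some ordering $(i,j)$ of $\{1,2\}$,
$$\omega_i\in[\Lambda a_k,2\Lambda a_k],\qquad\omega_j\in[f_k,2f_k],\qquad\|\mu\|\le a_k,\qquad\omega_l\le k\gamma\bar b\quad(l\ge3).$$

At each step below we impose
$$|\epsilon_l|\le1\quad\text{and}\quad x_l(Hz)_l\ge0\qquad(l\ge3).\tag{14}$$
Given $x_1,x_2$, this event has probability bounded below. Indeed, for fixed magnitudes, the signs of $x_3,\dots,x_d$ that maximize $z^THz$ satisfy the second condition.

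Under (14), each $\omega_l$ with $l\ge3$ rises by at most $\gamma\bar b$. At level $k$, the corresponding $|x_l|$ are bounded by a fixed polynomial in $k$, whereas $f_{k+1}\ge(2^ka_1)^{1/(p+1)}$. By increasing $f_1$, we make $|x_l|/f_{k+1}$ as small as we wish, uniformly in $k$.

**Passing from level $k$ to level $k+1$.** Define $x_i^*>0$ and $x_j^*$ by
$$\gamma b(\omega_i)H_{ii}(x_i^*)^2=\omega_i-f_{k+1},\qquad-\gamma b(\omega_j)H_{12}x_i^*x_j^*=\tfrac32\Lambda a_{k+1}.$$
With constants independent of $\Lambda$, we have $x_i^*\asymp\Lambda a_k$ and $|x_j^*|\asymp a_k\asymp\sigma_j$. Thus the event $x_j/x_j^*\in[1,1.1]$ has probability bounded below. Condition on such an $x_j$.

First set $x_l=0$ for $l\ge3$, and write $x_i=tx_i^*$ with $t\in[0.9,1.1]$. Then
$$\omega_i'=\omega_i+\gamma b(\omega_i)-(\omega_i-f_{k+1})\big(t^2+O(1/\Lambda)\big).$$
This exceeds $2f_{k+1}$ at $t=0.9$ and is below $f_{k+1}$ at $t=1.1$. In this range, the partial derivatives of $\omega_i'$ with respect to $x$ are bounded by a constant. Hence a set of values of $x_i$ of length at least $cf_{k+1}$ gives $\omega_i'\in[\frac54f_{k+1},\frac74f_{k+1}]$.

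On this set, the density of $x_i$ is at least $c/\psi(a_k)$, because $x_i\le\sigma_i\le C\psi(a_k)$. Here and below, constants may depend on $\Lambda$. Restoring the other coordinates under (14) leaves $\omega_i'\in[f_{k+1},2f_{k+1}]$. Moreover,
$$\omega_j'=O(f_k)+\tfrac32\Lambda a_{k+1}\,t\,\frac{x_j}{x_j^*}\big(1+O(1/\Lambda)\big)\in[\Lambda a_{k+1},2\Lambda a_{k+1}],$$
and $\|\mu'\|\le Ca_k\le a_{k+1}$.

So we reach level $k+1$, with $i$ and $j$ exchanged. By (13), the probability is at least
$$c\,\frac{f_{k+1}}{\psi(a_k)}=\frac{c\,r_k}{r_{k+1}G(a_k)}\ge\frac c{r_{k+1}}\Big(\frac{r_k}{r_{k+1}}\Big)^{p+\delta}.\tag{15}$$

**The collapse.** At a large level $n$, put $W=r_n\psi(a_n)$. Require $\epsilon_i,|\epsilon_j|\in[1,2]$, $H_{12}\epsilon_j<0$, and (14). Now $x_i\asymp\psi(a_n)$ dominates $z$. It follows that $\omega_j'\asymp W$, $\omega_i'<0$ and $\|\mu'\|\le W$.

In the next step, require $\epsilon_j\in[1,2]$ and all other noise coordinates to have magnitude at most one. Then $x_j\asymp WG(W)$ dominates $z$. The result is $D$-collapsed with $D=cWG(W)^2$. These two steps have probability bounded below.

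**Counting.** Lemma B.3 gives entry to level $1$ from $\mathcal K$. We multiply the bounds (15), using $r_2\cdots r_n\le a_nr_n$. By (13), $W\ge a_nr_n^{p+1-\delta}$. The whole construction therefore takes $\ell=n+O(1)$ steps and has probability
$$q\ge\frac{c^n}{a_nr_n^{p+1+\delta}}\ge\frac{c^n}{Wr_n^{2\delta}}.$$

Next, $\log a_{k+1}-\log a_k=\log r_k\ge c(\log a_k)^\beta$. Since $\beta>1/2$, this implies
$$n=O\big(\sqrt{\log a_n}\big)=o(\log r_n).$$
As $r_n\le G(W)$, (12) gives
$$V_{\mathcal K}\big(cWG(W)^2\big)\le WG(W)^{3\delta}.\tag{16}$$

This holds for every large $W$. To see this, let the starting value vary over the compact interval $[f_1,f_2]$. By continuity, the resulting values of $W$, over all $n$, cover a half-line. The constants are uniform. In particular, each level-one set contains one of finitely many open balls to which Lemma B.3 applies.

Since $G\to\infty$, (16) gives $V_{\mathcal K}(T)=o(T)$. If $\beta=1$, then $G(W)\asymp W^{p-1}$, and letting $\delta\downarrow0$ proves part (1).

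Finally, a stationary distribution would give each compact $\mathcal K$ mass at most $V_{\mathcal K}(T)/T\to0$, which is impossible. □

### B.5 Proof of Theorem 4.4

Each block visits a compact set rarely. We must also show that the visits of different blocks do not keep coinciding.

**Lemma B.5.** *Suppose $V_{\mathcal K}(T)\le CT^\alpha$ for $T\ge1$, where $0<\alpha<1$. Start from the measure $\nu$ of Lemma B.3, and put $u_t=\mathbb P(\theta_t\in\mathcal K)$. Then $\sum_tu_t^B<\infty$ whenever $B>1+(3-\alpha)/(1-\alpha)$.*

*Proof.* Choose $n_0$ and $\delta>0$ such that the $n_0$-step and $(n_0+1)$-step laws from $\mathcal K$ both dominate $\delta\nu$.

Whenever the chain is in $\mathcal K$ and no trial is running, start a trial of length $n_0+\chi$, where $\chi$ is a fresh fair bit. Declare it successful with probability equal to the density of $\delta\nu$ with respect to the corresponding transition law, evaluated at the endpoint. Given the past and $\chi$, success has probability $\delta$, and on success the endpoint has law $\nu$.

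Let $S_k$ be the end time of the $k$th successful trial, with $S_0=0$. These times form a possibly terminating renewal process. Since success is independent of $\chi$, the variable $S_k$ is distributed as the sum of a $\operatorname{Bin}(k,\frac12)$ variable and an independent variable. Set $u_j=0$ for negative $j$, including $j=-\infty$. Then
$$u_t\le\mathbb P(S_k>t)+\mathbb Eu_{t-S_k}.\tag{17}$$

For the first term, put $h=\mathbb P(S_k>t)$ and $A_t=\sum_{j\le t}u_j$. Since $\mathbb P(S_{lk}\le t)\le(1-h)^l$, the expected number of $j\ge0$ with $S_j\le t$ is at most $k/h$. The expected number of trials started by time $t$ is therefore at most $k/(\delta h)$. Every visit belongs to a trial, so $h\le Ck/A_t$.

For the second term, partition the integers into windows of length $\lceil\sqrt k\rceil$. The sum of $u$ over any such window is at most $Ck^{\alpha/2}$. By unimodality, the maxima of the binomial probabilities over the windows sum to at most $C/\sqrt k$. Thus (17) gives
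$$u_t\le Ck/A_t+Ck^{-(1-\alpha)/2}.$$

If $A_t$ is bounded, the lemma is immediate. Otherwise, taking $k=\lceil A_t^{2/(3-\alpha)}\rceil$ gives $u_t\le CA_t^{-(1-\alpha)/(3-\alpha)}$ for large $t$. Apply this bound to $B-1$ factors of $u_t^B$, and use Lemma A.2. □

The $B$ non-diagonal blocks evolve as independent chains of the form (1). Fix a compact set $\mathcal K_j$ for each.

By Theorem 4.2, Lemma B.5 applies with any $\alpha>0$ for the exponential, and with any $\alpha>1/(2p-1)$ for order $1$. As $\alpha$ decreases to these limits, its condition becomes $B>4$ and $B>4+1/(p-1)$, respectively. Starting the blocks independently from their measures $\nu_j$, we obtain
$$\sum_t\prod_{j=1}^Bu_t^{(j)}\le\sum_{j=1}^B\sum_t\big(u_t^{(j)}\big)^B<\infty.$$
Hence there is $t_0$ such that, with probability at least $1/2$, these blocks never visit $\prod_j\mathcal K_j$ after time $t_0$.

By Lemma B.3(2), there are then $t_1$ and $c>0$ with the following property. From every point of $\prod_j\mathcal K_j$, the probability of no visit after time $t_1$ is at least $c$. By the strong Markov property, the number of visits is almost surely finite from any initial state.

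Every sublevel set of $\mathrm{KL}$ projects into such a product of compact sets. Applying this to the sublevel sets at integer heights gives $\mathrm{KL}(\theta_t)\to\infty$ almost surely. □
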